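# DEGREES OF WEIGHTED CENTRAL PATHS FOR SEMIDEFINITE PROGRAMMING AND ALTERNATING SIGN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cholesky weighted central path of a semidefinite program of order $n$ is one branch of an algebraic function of the path parameter. For generic data and every choice of positive weights, we determine the number of branches and the degree of the primal curve. Both are sums of binomial coefficients over a finite set of symmetric matrices whose row sums are the weights. For distinct weights, the degree is that of the central curve of a generic linear program with $n(n+1)/2$ variables. For equal weights, the sum runs over the symmetric alternating sign matrices. This gives a combinatorial rule for the degree of the usual central curve, hence for Schubert's numbers of quadrics, and the rule extends to generic banded programs. We also find real data for which all branches are real at a given parameter value. These data can be chosen strictly feasible when the primal or the dual affine space has dimension at most $n$.

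## 1. Introduction

This paper starts from the work of Chua [3, 4] on Cholesky weighted centers for semidefinite programming (SDP). These are the strictly feasible primal-dual pairs satisfying $L_X^TSL_X=\nu D$, where $L_X$ is the Cholesky factor of $X$ and $D=\operatorname{Diag}(d_1,\dots,d_n)$ holds positive weights. Chua observed in [4] that this condition is bilinear: it says that $SX$ is upper triangular with diagonal $\nu D$. He used this to prove that the centers are analytic in $\nu$, even at $\nu=0$ under strict complementarity. Branching at $\nu=0$ without that assumption is studied in [1], and for another family of weighted paths in [15].

We ask a global question about the same function. *How many branches does its analytic continuation have, and how does that number depend on the weights?*

For generic linear programs with $N$ variables and $m$ equations, De Loera, Sturmfels and Vinzant [5] showed that the primal central curve has degree $\binom{N-1}{m}$. For generic SDP with $D=I$, Hoşten, Shankar and Torres [8] identified the degree with the maximum likelihood degree $\phi(n,m+1)$ of Sturmfels and Uhler [18]. The number $\phi(n,d)$ goes back to Schubert. It counts the smooth quadrics in $n$ variables through $n(n+1)/2-d$ general points and tangent to $d-1$ general hyperplanes. Manivel et al. [13] expressed it through the algebraic degree of SDP [16], and so through Pfaffians, using intersection theory on complete quadrics. We know of no such result for unequal weights.

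Our answer covers all weights. Call a position of a square matrix *balanced* if the sum of the entries to its right equals the sum of the entries below it. A *$D$-array* is a real symmetric matrix with row sums $d_1,\dots,d_n$ whose nonzero entries all occupy balanced positions. There are finitely many $D$-arrays. Among the positions on or below the diagonal, let $r(A)$ count the nonzero entries of $A$ and let $z(A)$ count the balanced zeros. For generic data with $m$ equations, we prove that the number of branches and the degree of the primal curve are, respectively,

$$
\delta_D(m)=\sum_{A}\binom{r(A)}{m-z(A)}
\qquad\text{and}\qquad
\gamma_D(m)=\sum_{A}\binom{r(A)-1}{m-z(A)},
\tag{1.1}
$$

where $A$ runs over the $D$-arrays. For $D=I$ these are exactly the symmetric alternating sign matrices, whose enumeration is studied in [2]. The resulting formula for $\phi(n,d)$ also appears to be new.

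The closest work in method is that of Knutson and Zinn-Justin [10]. They degenerate varieties of pairs of matrices with triangular products into quadratic complete intersections indexed by pipe dreams. We take from them the opposite scaling of paired entries and the bookkeeping by partial sums. The bordered matrix in Section 2.2 also appears there. Their matrices are not symmetric, the diagonal of their product varies freely, and they complete the identification of the limit with an independent computation of its class. Here the diagonal is prescribed and may have repetitions, in which case the bilinear equations can have extraneous components. We therefore remove one entry at a time, and identify each limit and its multiplicities directly.

Section 2 constructs the degeneration. Section 3 derives (1.1) and then treats the dependence on the weights, banded problems, and real solutions.

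**Notations and conventions.** We write $N=n(n+1)/2$. The space of *complex* symmetric $n$-by-$n$ matrices is $\mathbb S^n$, with the bilinear form $X\bullet S=\operatorname{tr}(XS)$. Gradients and orthogonal complements refer to this form. Real subspaces are identified with their complexifications.

For an index set $J$, the principal submatrix of $X$ is $X_J$, and $[X_J^{-1}]$ is its inverse padded with zeros to the size of $X$. For $J=\emptyset$, the determinant is $1$ and the padded inverse is $0$. A binomial coefficient $\binom pq$ is zero unless $0\le q\le p$. A statement holds for *generic* data if it holds outside a proper algebraic subset, which may depend on $D$.

## 2. Degeneration of the Weighted Center Equations

We consider the problems

$$
\inf\{\widehat S\bullet X: X\in\widehat X+\mathcal L,\ X\succeq0\}
\quad\text{and}\quad
\inf\{\widehat X\bullet S: S\in\widehat S+\mathcal L^\perp,\ S\succeq0\},
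\tag{2.1}
$$

where the subspace $\mathcal L$ has codimension $m$ and $1\le m\le N-1$. We call $(\mathcal L,\widehat X,\widehat S)$ the *data*.

### 2.1. Complex Weighted Centers

For real data with $\widehat X,\widehat S\succ0$ and each $\nu>0$, exactly one strictly feasible pair satisfies $L_X^TSL_X=\nu D$ [3]. The leading blocks of $L_X$ are the Cholesky factors of the leading blocks of $X$. Hence this equation reads $S=\nu\sigma_D(X)$, where

$$
\sigma_D(X)=\sum_{k=1}^n(d_k-d_{k+1})\,[X_{\{1,\dots,k\}}^{-1}],\qquad d_{n+1}=0.
$$

Let $\Gamma_D$ be the Zariski closure of the graph of this rational map. A *complex center* at $\nu\ne0$ is a pair $(X,S)\in(\widehat X+\mathcal L)\times(\widehat S+\mathcal L^\perp)$ with $(X,S/\nu)\in\Gamma_D$. This definition makes sense for arbitrary data.

We count complex centers with multidegrees [14, Chapter 8]. Give the entries of $X$ degree $a$, the entries of $S$ degree $b$, and $\nu$ degree $a+b$. A scheme $C$ defined by homogeneous equations has a multidegree $\operatorname{mdeg}C$, which is a form in $a,b$ of degree $\operatorname{codim}C$. We use the following standard properties.

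1. It is the sum of the multidegrees of the top-dimensional components, counted with multiplicity.
2. It is unchanged under Gröbner degeneration, that is, on passing to the flat limit under a one-parameter scaling of the coordinates.
3. It is unchanged by adjoining free coordinates. Imposing a homogeneous equation that is a nonzerodivisor multiplies it by the degree of that equation.
4. For the cone over a subvariety of a product of two projective spaces, it is the class of that subvariety, with $a$ and $b$ the hyperplane classes.

### 2.2. Sliding Windows

The induction needs a larger family of maps. Denote the standard basis of $\mathbb C^{2n}$ by $e_1,\dots,e_n,f_1,\dots,f_n$. A total order $\prec$ on these symbols is *admissible* if

$$
e_1\prec\dots\prec e_n,\qquad f_1\prec\dots\prec f_n,\qquad e_i\prec f_i\ \text{ for all }i.
$$

Its *pattern* is $P=\{(i,j):i\ge j,\ e_i\prec f_j\}$. Let $\mathbb S_P$ be the space of symmetric matrices whose lower triangular part is supported on $P$.

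The $k$-th *window* $J_k$ is the set of $i$ such that $e_i$ is among the first $k$ symbols and $f_i$ is not. It is an interval, and all pairs $i\ge j$ in it belong to $P$. We call $\Delta_k=\det X_{J_k}$ a *window minor*.

Give $e_i$ a real weight $u_i$ and $f_j$ a real weight $v_j$, and let $w_k$ be the weight of the $k$-th symbol. On $\mathbb S_P$ define

$$
\varphi=\sum_{k=1}^{2n-1}(w_k-w_{k+1})\log\Delta_k,
\qquad
\sigma(X)=\nabla\varphi(X)=\sum_{k=1}^{2n-1}(w_k-w_{k+1})[X_{J_k}^{-1}].
$$

Let $\Gamma$ be the closure of the graph of $\sigma$. Its *cone* $C$ is the closure of $\{(X,\nu\sigma(X),\nu)\}$ in $\mathbb S_P\times\mathbb S_P\times\mathbb C$. The cone is irreducible of dimension $|P|+1$, and is homogeneous for our grading. If $e_n\prec f_1$, $u_i=d_i$ and $v_j=0$, then $\Gamma=\Gamma_D$.

We need to understand $\Gamma$ at points where window minors vanish. Call a $2n$-by-$2n$ matrix *triangular* if it is upper triangular when the basis is listed in the order $\prec$. Let $B$ be the group of invertible triangular matrices. In blocks indexed by the $e$'s and the $f$'s, write

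$$
M(X)=\begin{bmatrix}X&I\\ I&0\end{bmatrix},\qquad
Z=\begin{bmatrix}U&S\\ R&V\end{bmatrix}.
$$

Then $M(X)Z$ is symmetric if and only if

$$
S=S^T,\qquad U-V^T=SX,\qquad R-R^T=U^TX-XU.
\tag{2.2}
$$

In this case we call $Z$ a *lift* of $(X,S)$. A triangular lift has $S\in\mathbb S_P$, and it satisfies

$$
U,V\text{ are upper triangular, and }R\text{ is strictly upper triangular.}
\tag{2.3}
$$

Whenever (2.3) holds, the equations (2.2) express $Z$ as a fixed polynomial function of $X$, $S$ and the diagonal of $Z$. This function vanishes when $S$ and the diagonal do.

**Lemma 1.** *The map $B\times\mathbb S_P\to\mathbb S^{2n}$, $(g,X)\mapsto g^TM(X)g$, is a submersion.*

*Proof.* By equivariance we may take $g=I$. Put $M=M(X)$, and let $\Sigma\in\mathbb S^{2n}$ be orthogonal to the image of the differential. Then $\operatorname{tr}(\Sigma MT)=0$ for all triangular $T$, so $Z=\Sigma M$ is triangular with zero diagonal. Also $MZ$ is symmetric. The block $S$ of $Z$ is the upper left block of $\Sigma$, so it is orthogonal to $\mathbb S_P$. Since $S\in\mathbb S_P$, we get $S=0$. Hence $Z=0$ and $\Sigma=0$. □

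Let $W=\operatorname{Diag}(u,v)$. Let $\mathcal O_\nu$ be the set of triangular $Z$ with diagonal $\nu W$ such that $\prod_\omega(Z-\nu\omega I)=0$, where $\omega$ runs over the distinct weights. Thus $\mathcal O_1$ consists of the diagonalizable triangular matrices with diagonal $W$. These are the matrices $gWg^{-1}$ with $g\in B$.

**Lemma 2.** *For pairs $(X,S)\in\mathbb S_P\times\mathbb S_P$ the following hold.*

1. *A pair lies in $\Gamma$ if and only if it has a lift in $\mathcal O_1$.*
2. *The pairs having a triangular lift with zero diagonal form a set of dimension at most $|P|$.*

*Proof.* (1) Let $\Gamma^*$ be the set of pairs with a lift in $\mathcal O_1$. It is closed, because the lift is a polynomial function of the pair.

Suppose that $M\in\mathbb S^{2n}$ has invertible leading blocks $M_k$ in the order $\prec$. Then $M=h^Th$ with $h\in B$. For $Z\in\mathcal O_1$, the matrix $MZ$ is symmetric exactly when the triangular matrix $hZh^{-1}$ is symmetric, that is, when $Z=h^{-1}Wh$. In that case, with $w_{2n+1}=0$,

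$$
ZM^{-1}=h^{-1}Wh^{-T}=\sum_{k=1}^{2n}(w_k-w_{k+1})[M_k^{-1}].
\tag{2.4}
$$

Now take $M=M(X)$. If the first $k$ symbols are $e_1,\dots,e_p,f_1,\dots,f_q$, then $M_k$ is $X_{\{1,\dots,p\}}$ bordered by the first $q$ unit vectors. So $\det M_k=\pm\Delta_k$, and the $(e,e)$ block of $[M_k^{-1}]$ is $[X_{J_k}^{-1}]$. The $(e,e)$ block of (2.4) is therefore the equation $S=\sigma(X)$. Thus $\Gamma^*$ is the graph of $\sigma$ over the set where all window minors are nonzero.

It remains to show that this part is dense in $\Gamma^*$. The pairs $(M,Z)\in\mathbb S^{2n}\times\mathcal O_1$ with $MZ$ symmetric are the pairs
$$(g^{-T}Tg^{-1},\ gWg^{-1}),$$
where $g\in B$ and $T$ is symmetric and commutes with $W$. This parameter space is irreducible, and for $T=I$ all leading minors are nonzero.

Given a point of $\Gamma^*$ with lift $Z$, we can therefore approximate $(M(X),Z)$ by such pairs $(M^{(l)},Z^{(l)})$ with nonzero leading minors. By Lemma 1, $M^{(l)}=g_l^TM(X_l)g_l$ with $(g_l,X_l)\to(I,X)$. The matrices $X_l$ have nonzero window minors. The matrices $g_lZ^{(l)}g_l^{-1}\in\mathcal O_1$ are lifts over $X_l$, and they converge to $Z$.

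(2) The group $B$ has finitely many congruence orbits on invertible symmetric matrices; see [17]. Consider an orbit of codimension $c$. By Lemma 1, the $X\in\mathbb S_P$ with $M(X)$ in this orbit form a set of dimension at most $|P|-c$. If $Z$ is a triangular lift over such an $X$ with zero diagonal, then $ZM(X)^{-1}$ is symmetric and orthogonal to the tangent space of the orbit. So $Z$ lies in a vector space of dimension $c$. □

For $\Gamma_D$, a lift in $\mathcal O_1$ has $R=0$. It also has $V=0$, since $V$ is nilpotent and diagonalizable. Hence

$$
\Gamma_D=\{(X,S): SX\text{ is upper triangular and diagonalizable, with diagonal }D\}.
\tag{2.5}
$$

### 2.3. Removing One Entry

Unless the order is $e_1\prec f_1\prec e_2\prec f_2\prec\cdots$, some $e_i$ is immediately followed by an $f_j$ with $i>j$. This happens, for instance, at a largest window. Let these be the $k$-th and $(k+1)$-st symbols, and put $\varepsilon=u_i-v_j$.

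Transposing them gives an admissible order $\prec'$ with pattern $P'=P\setminus\{(i,j)\}$. Only one window changes: $J_k=\{j,\dots,i\}$ becomes $\{j+1,\dots,i-1\}$, whose minor we denote by $\Delta'$. We use two cones for $\prec'$. In $C_0$ every symbol keeps its weight, while in $C_1$ the symbols $e_i$ and $f_j$ exchange weights.

Write points as $(X',S',\nu,x,s)$, where $X',S'\in\mathbb S_{P'}$, $x=X_{ij}$ and $s=S_{ij}$. Let $\tau_t$ multiply $x$ by $t$ and divide $s$ by $t$. Let $\mathcal Y$ be the closure of $\{(\tau_tc,t):c\in C,\ t\ne0\}$.

**Lemma 3.** *If $\varepsilon=0$, then $C=\{(X',S',\nu)\in C_0,\ s=0\}$. If $\varepsilon\ne0$, the fiber of $\mathcal Y$ over $t=0$ is, as a set, the union of*

$$
Y_0=\{(X',S',\nu)\in C_0,\ x=0\}
\quad\text{and}\quad
Y_1=\{(X',S',\nu)\in C_1,\ xs=\varepsilon\nu\}.
$$

*At every point of this fiber where $\nu$ and the window minors of $\prec'$ are nonzero, $\mathcal Y$ is smooth and $(\nu,t)$ is a submersion on $\mathcal Y$. Consequently*

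$$
\operatorname{mdeg}C=
\begin{cases}
b\,\operatorname{mdeg}C_0&\text{if }\varepsilon=0,\\
a\,\operatorname{mdeg}C_0+(a+b)\operatorname{mdeg}C_1&\text{if }\varepsilon\ne0.
\end{cases}
\tag{2.6}
$$

*Proof.* Denote the unscaled coordinates by $\xi=x/t$ and $\eta=ts$. Only the window $J_k$ contains both $i$ and $j$. Hence
$$\varphi=\varepsilon\log Q(\xi)+\psi(X'),$$
where $Q=\Delta_k$ is a quadratic in $\xi$ with leading coefficient $-\Delta'$. This settles the case $\varepsilon=0$, so assume $\varepsilon\ne0$.

Where the window minors are nonzero, $C$ is given by

$$
S'=\nu\nabla_{X'}\big(\varepsilon\log Q(\xi)+\psi\big),\qquad
2\eta\,Q(\xi)=\varepsilon\nu\,\dot Q(\xi),
\tag{2.7}
$$

where the dot denotes the derivative of the quadratic. Comparing coefficients shows that $C_0$ and $C_1$ arise from the functions

$$
\varphi_0=\varepsilon\log\frac{\Delta_{k-1}\Delta_{k+1}}{\Delta'}+\psi
\qquad\text{and}\qquad
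\varphi_1=\varepsilon\log\Delta'+\psi.
\tag{2.8}
$$

*Step 1: the fiber is contained in $Y_0\cup Y_1$.* A point of $C$ with $\nu\ne0$ has a lift $Z\in\mathcal O_\nu$ by Lemma 2. Let $g$ send $e_i$ to $e_i+\xi f_j$ and fix the other basis vectors. Since $i\ne j$, we have $M(X)=g^TM(X')g$.

Thus $Z'=gZg^{-1}$ makes $M(X')Z'$ symmetric, and its upper right block is still $S$. It is triangular with diagonal $\nu W$, except that its $2$-by-$2$ diagonal block at $(e_i,f_j)$ is

$$
\begin{bmatrix}
\nu u_i-\xi\eta&\eta\\
\xi(\varepsilon\nu-\xi\eta)&\nu v_j+\xi\eta
\end{bmatrix}.
\tag{2.9}
$$

Because $j<i$, the matrix $Z'$ still satisfies (2.3). It is therefore a polynomial function of $X'$, $S'$, $\nu$, $\eta=ts$ and $\xi\eta=xs$. So $Z'$ extends to a regular function on all of $\mathcal Y$. The properties just listed and the equation $\prod_\omega(Z'-\nu\omega I)=0$ persist by continuity. If $\rho$ denotes the lower left entry of (2.9), then $\rho$ is regular on $\mathcal Y$ and

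$$
x(\varepsilon\nu-xs)=t\rho.
\tag{2.10}
$$

Now set $t=0$. The entry $\eta=ts$ vanishes, so $Z'$ is a lift of $(X',S')$ that is triangular for $\prec'$.

If $\nu\ne0$, then (2.10) gives $x=0$ or $xs=\varepsilon\nu$. By (2.9), the diagonal of $Z'/\nu$ then consists of the weights of $C_0$ or of $C_1$, respectively. Lemma 2(1) places the point in $Y_0$ or $Y_1$.

If $\nu=0$, then $xs=0$ and $Z'$ has zero diagonal. By Lemma 2(2), such points form a set of dimension at most $|P'|+1=|P|$. Every component of the fiber has dimension $|P|+1$, so none lies in $\{\nu=0\}$. This completes Step 1.

*Step 2: the component $Y_1$.* The expression $Q_t(x)=t^2Q(x/t)$ is a polynomial, and $Q_0(x)=-x^2\Delta'$. Where $Q_t(x)$ and the other window minors are nonzero, (2.7) presents $\mathcal Y$ as the graph

$$
S'=\nu\nabla_{X'}\big(\varepsilon\log Q_t(x)+\psi\big),\qquad
s=\frac{\varepsilon\nu\,\dot Q_t(x)}{2Q_t(x)}
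$$

over $(X',\nu,x,t)$. At $t=0$ these equations become $S'=\nu\nabla\varphi_1$ and $xs=\varepsilon\nu$. So $Y_1$ lies in the fiber, with the asserted smoothness.

*Step 3: the component $Y_0$.* The Desnanot–Jacobi identity gives
$$Q(\xi)\Delta'=\Delta_{k-1}\Delta_{k+1}-\ell(\xi)^2,$$
where $\ell$ is affine in $\xi$ with slope $\pm\Delta'$. Suppose that $\nu$ and the window minors of $\prec'$ are nonzero. Then $\dot Q$ has a single simple zero $\xi_0(X')$, and

$$
Q(\xi_0)=\Delta_{k-1}\Delta_{k+1}/\Delta'\ne0.
\tag{2.11}
$$

By the implicit function theorem, $2tsQ(\xi)=\varepsilon\nu\dot Q(\xi)$ has a locally unique holomorphic solution $\xi(X',\nu,s,t)$ that equals $\xi_0$ at $t=0$. Together with $x=t\xi$ and (2.7), this defines a graph over $(X',\nu,s,t)$ contained in $\mathcal Y$. At $t=0$ we have $x=0$. We also have $S'=\nu\nabla\varphi_0$, by (2.8), (2.11) and $\dot Q(\xi_0)=0$. So $Y_0$ lies in the fiber.

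Near such a point of $Y_0$, the function $\xi=\rho/(\varepsilon\nu-xs)$ is regular on $\mathcal Y$. It satisfies $2tsQ(\xi)=\varepsilon\nu\dot Q(\xi)$, so it equals $\xi_0$ at the point. By local uniqueness, $\mathcal Y$ coincides with the graph near that point.

Finally, $Y_0$ and $Y_1$ are distinct and irreducible. For $Y_1$ we use that $\mathcal R[x,s]/(xs-f)$ is a domain whenever $\mathcal R$ is a domain and $0\ne f\in\mathcal R$. Steps 2 and 3 show that both have multiplicity one in the fiber. Properties (1)–(3) of multidegrees now give (2.6). □

### 2.4. The Multidegree

For a $D$-array $A\in\mathbb S_P$, let $z_P(A)$ be the number of balanced zeros at positions in $P$.

**Theorem 4.** *For any admissible order, the cone with weights $u_i=d_i$ and $v_j=0$ has multidegree*

$$
\sum_A a^{|P|-r(A)-z_P(A)}\;b^{z_P(A)}\;(a+b)^{r(A)},
$$

*where $A$ runs over the $D$-arrays in $\mathbb S_P$. There are finitely many of these.*

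*Proof.* Fix a sequence of transpositions that removes all off-diagonal positions, and apply (2.6) at each step. The positions of a row are necessarily removed from left to right, and those of a column from bottom to top. A *run* is a sequence of choices between $C_0$ and $C_1$, where $C_1$ is available only if $\varepsilon\ne0$.

Record a run in a symmetric matrix $A\in\mathbb S_P$. At step $(i,j)$, put $A_{ij}=0$ for the choice $C_0$ and $A_{ij}=\varepsilon$ for the choice $C_1$. The step then subtracts $A_{ij}$ from $u_i$ and adds it to $v_j$. At the end, put $A_{ii}=u_i-v_i$. This makes the $i$-th row sum equal to $d_i$.

Just before step $(i,j)$ we have

$$
u_i=\sum_{l\ge j}A_{il},\qquad v_j=\sum_{l>i}A_{lj}.
\tag{2.12}
$$

So $(i,j)$ is balanced exactly when $A_{ij}=\varepsilon$. Diagonal positions of a symmetric matrix are always balanced. Hence $A$ is a $D$-array. Conversely, for any $D$-array in $\mathbb S_P$, induction on the steps gives (2.12) and $A_{ij}\in\{0,\varepsilon\}$. Runs thus correspond bijectively to these arrays.

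By (2.6), step $(i,j)$ contributes $a+b$ for a nonzero entry, $b$ for a balanced zero, and $a$ for an unbalanced position. At the end of the run, $\varphi=\sum_iA_{ii}\log X_{ii}$. Its cone is the complete intersection given by $X_{ii}S_{ii}=A_{ii}\nu$ when $A_{ii}\ne0$ and by $S_{ii}=0$ when $A_{ii}=0$. The diagonal positions therefore contribute by the same rule. □

## 3. Degrees of Weighted Central Paths

### 3.1. The Degree Formula

The subspaces $\mathcal L$ and $\mathcal L^\perp$ are not independent, so we must check that the multidegree gives the correct count. For $D=I$, results of this kind appear in [8, 18].

**Lemma 5.** *Let $\sigma$ be a map from Section 2.2 that is dominant and satisfies $X\bullet\sigma(X)=\kappa$ for a constant $\kappa\ne0$. Put $p=|P|$. Then*

$$
\operatorname{mdeg}C=(a+b)\sum_{l=0}^{p-1}\gamma_l\,a^{p-1-l}b^l
$$

*for some integers $\gamma_l$. For generic data in $\mathbb S_P$ with $\operatorname{codim}\mathcal L=m$ and $1\le m\le p-1$, the set*

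$$
\mathcal C=\{(X,S,\nu)\in C:\ \nu\ne0,\ X\in\widehat X+\mathcal L,\ S\in\widehat S+\mathcal L^\perp\}
$$

*is an irreducible curve, and its projection to $X$ has degree $\gamma_m$. The function $\nu$ has degree $\gamma_m+\gamma_{m-1}$ on $\mathcal C$, and exactly that many points have $\nu=1$.*

*Proof.* Let $G\subset\mathbb P(\mathbb S_P)\times\mathbb P(\mathbb S_P)$ be the closure of the graph of $\sigma$. We obtain $C$ from the cone over $G$ by adjoining $\nu$ and imposing $\kappa\nu=X\bullet S$. This gives the factorization, with the sum equal to the class $[G]$.

The set $G\cap\{X\bullet S=0\}$ has dimension at most $p-2$. It lies in the variety of point-hyperplane flags, which is homogeneous of dimension $2p-3$. For a nonzero proper subspace $F$, the subvariety $\mathbb P(F)\times\mathbb P(F^\perp)$ of this flag variety has dimension $p-2$. By Kleiman's theorem [9],

$$
G\cap\big(\mathbb P(F)\times\mathbb P(F^\perp)\big)=\emptyset
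\quad\text{for generic }F\text{ of any dimension.}
\tag{3.1}
$$

Put $K=\mathcal L\cap\widehat S^\perp$ and $H=\mathcal L+\mathbb C\widehat X$. The flag $K\subset\mathcal L\subset H$ is generic, so (3.1) applies to its three members.

We use Bertini's theorem in the following form [9], [12, Theorem 3.3.1]. Under a dominant morphism from an irreducible complex variety to a projective space, the preimage of a generic linear space of positive dimension is irreducible, of the expected dimension and of multiplicity one.

Thus $G_K=G\cap\{S\in K^\perp\}$ is irreducible of dimension $m$. It meets the open set of $G$ on which the first projection is an isomorphism. Its first projection therefore has dimension $m$, and misses $\mathbb P(K)$ by (3.1). Hence $X\bmod K$ defines a surjective morphism $G_K\to\mathbb P^m$.

The preimage of the generic line $\mathbb P(H/K)$ is the irreducible curve
$$E=G\cap\big(\mathbb P(H)\times\mathbb P(K^\perp)\big),$$
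of class $[G]\,a^{m-1}b^{p-1-m}$. It meets the same open set, so it projects birationally onto a curve of degree $a\cdot[E]=\gamma_m$ in $\mathbb P(H)$.

On $E$, define linear forms $x_0,s_0$ by $X\in x_0\widehat X+\mathcal L$ and $S\in s_0\widehat S+\mathcal L^\perp$. Suppose that $X\bullet S$ and $x_0s_0$ both vanish at a point of $E$.

- If $x_0=s_0=0$, the point violates (3.1) for $F=\mathcal L$.
- If only $x_0$ vanishes, then $X\in K$, which violates (3.1) for $F=K$.
- If only $s_0$ vanishes, then $S\in H^\perp$, which violates (3.1) for $F=H$.

So $\nu=X\bullet S/(\kappa x_0s_0)$ is a morphism $E\to\mathbb P^1$, of degree $(a+b)\cdot[E]=\gamma_m+\gamma_{m-1}$. The set $\mathcal C$ is the preimage of $\mathbb C\setminus\{0\}$. All but finitely many fibers have the full number of points. Scaling $\widehat S$ scales $\nu$, so for generic data the fiber over $1$ is among them. □

The main result follows.

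**Theorem 6.** *Let $D$ have positive diagonal, let $1\le m\le N-1$, and define $\delta_D(m)$ and $\gamma_D(m)$ by (1.1). For generic data there are exactly $\delta_D(m)$ complex centers at $\nu=1$. If the data are moreover real with $\widehat X,\widehat S\succ0$, then*

1. *the primal-dual Cholesky weighted central path continues analytically to an algebraic function of $\nu$ with exactly $\delta_D(m)$ branches, and*
2. *the Zariski closure of the primal path is an irreducible curve of degree $\gamma_D(m)$.*

*Proof.* The map $\sigma_D(X)=L_X^{-T}DL_X^{-1}$ is a bijection of the positive definite cone, hence is dominant. It satisfies $X\bullet\sigma_D(X)=\operatorname{tr}D$. So Lemma 5 applies. Extracting coefficients in Theorem 4 gives $\gamma_m=\gamma_D(m)$ and $\gamma_m+\gamma_{m-1}=\delta_D(m)$. The weighted central path is an infinite subset of the irreducible curve $\mathcal C$, so it is Zariski dense in $\mathcal C$. □

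### 3.2. Dependence on the Weights

An *alternating sign matrix* has entries in $\{0,1,-1\}$, and in each row and column its nonzero entries alternate in sign and sum to $1$.

**Corollary 7.** *Let $1\le m\le N-1$, and let all weights be positive.*

1. *If $d'_i=d'_j$ implies $d_i=d_j$, then $\delta_D(m)\le\delta_{D'}(m)$ and $\gamma_D(m)\le\gamma_{D'}(m)$. In particular, both numbers depend only on which weights coincide, and the usual central path minimizes them.*
2. *If the weights are distinct, then $\delta_D(m)=\binom Nm$ and $\gamma_D(m)=\binom{N-1}{m}$.*
3. *The $I$-arrays are the symmetric alternating sign matrices. Hence, with $A$ running over those of order $n$,*

$$
\phi(n,m+1)=\gamma_I(m)=\sum_A\binom{r(A)-1}{m-z(A)}.
$$

*Proof.* (1) Write $d_i=f(d_i')$ with $f(0)=0$. Copy each run for $D$ to a run for $D'$, choosing $C_1$ whenever the two current weights agree for $D$ but differ for $D'$. The current weights remain related by $f$, and different runs have different copies. The copy contributes the same factors, except that some factors $b$ become $a+b$. Its contribution is thus coefficientwise at least as large. This remains true after one common factor $a+b$ is removed.

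(2) Consider the $N$ equations $(SX)_{ij}=\nu D_{ij}$ for $i\ge j$, each of degree $a+b$. Diagonalizability is now automatic, so by (2.5) they define $C$ where $\nu\ne0$. By Lemma 2(2), their solutions with $\nu=0$ have dimension at most $N$. Every component of the solution set has dimension at least $N+1$, so the solution set is $C$. At $X=I$ the equations read $S=\nu D$ and have independent differentials. Therefore $\operatorname{mdeg}C=(a+b)^N$.

(3) In a run for $D=I$, all weights are $0$ or $1$. By (2.12) and symmetry, every sum $\sum_{l\ge j}A_{il}$ occurs as a weight at some stage. These sums are thus $0$ or $1$, which makes $A$ an alternating sign matrix. Conversely, in such a matrix the sums to the right of and below an entry $1$ are both $0$, and those for an entry $-1$ are both $1$. The equality $\phi(n,m+1)=\gamma_I(m)$ holds because the numbers $\phi(n,d)$ are the coefficients of the class of the graph of matrix inversion [13, Proposition 3.5]. □

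Part (2) reflects the known fact that the product of the leading principal minors defines a linear free divisor [6]. Repeated weights are the case that needs the degeneration.

**Example 8.** For $n=3$ there are five symmetric alternating sign matrices: four permutation matrices and one with central entry $-1$. Their pairs $(r,z)$ are $(3,0)$, $(2,2)$, $(2,2)$, $(2,4)$ and $(3,2)$. These give the first row of the following table of $\gamma_D(m)$.

| $(d_1,d_2,d_3)$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $(1,1,1)$ | 2 | 4 | 4 | 2 |
| $(1,1,2)$ | 3 | 6 | 7 | 4 |
| $(1,2,2)$ | 4 | 7 | 6 | 3 |
| $(1,2,1)$ | 5 | 9 | 9 | 5 |
| $(1,2,3)$ | 5 | 10 | 10 | 5 |

The first row consists of the classical counts of conics. The second and fourth rows show that the degree depends on the order of the weights as well as on their multiplicities.

### 3.3. Application to Banded SDP

Call a set $P$ of positions $(i,j)$, $i\ge j$, a *band* if it contains the diagonal and if $(i,j)\in P$ implies $(k,l)\in P$ whenever $j\le l\le k\le i$. The width need not be constant. Bands are exactly the patterns of admissible orders, as one sees by reading the order along the staircase boundary of $P$.

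Consider (2.1) inside $\mathbb S_P$, with $S$ required to be positive semidefinite and $X$ required to have a positive semidefinite completion. Under strict feasibility, the central path of the barrier $-\log\det S$ is defined by requiring $X$ to agree with $\nu S^{-1}$ on $P$.

**Theorem 9.** *Let $P$ be a band and $1\le m\le|P|-1$. For generic strictly feasible data in $\mathbb S_P$ with $\operatorname{codim}\mathcal L=m$, the number of branches of the central path and the degree of the curve traced by $X$ are*

$$
\sum_A\binom{r(A)}{m-z_P(A)}
\qquad\text{and}\qquad
\sum_A\binom{r(A)-1}{m-z_P(A)},
$$

*where $A$ runs over the symmetric alternating sign matrices in $\mathbb S_P$.*

*Proof.* The matrix $\nu S^{-1}$ is the maximum determinant completion of $X$ [7]. For a chordal pattern, the inverse of this completion is the sum of $[X_J^{-1}]$ over the maximal cliques minus the same sum over the separators [11, Chapter 5].

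For a band, the maximal cliques are the windows at which an $e$ is followed by an $f$. The separators are those at which an $f$ is followed by an $e$. Hence $S=\nu\sigma(X)$ with $u_i=1$ and $v_j=0$. This map is dominant and $X\bullet\sigma(X)=n$. Theorem 4, Lemma 5 and Corollary 7(3) now apply as before. □

### 3.4. Real Centers

In linear programming, the solutions of the centrality equations for real data and $\nu>0$ are automatically real (cf. [5]). For SDP, the degeneration shows that the complex count can be attained over the reals.

**Theorem 10.** *For all positive weights and $1\le m\le N-1$, there is a nonempty open set of real data for which there are exactly $\delta_D(m)$ complex centers at $\nu=1$, all of them real. If $m\le n$ or $m\ge N-n$, such data exist with $\widehat X,\widehat S\succ0$.*

*Proof.* Set $\nu=1$ and fix the sequence of steps in the proof of Theorem 4. Each partial run of length $q$ defines an $N$-dimensional variety in $\mathbb S^n\times\mathbb S^n$. It is the product of the current $\Gamma$ with one plane curve for each removed position, namely $x=0$, $s=0$ or $xs=A_{ij}$.

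Put $\mathcal A=(\widehat X+\mathcal L)\times(\widehat S+\mathcal L^\perp)$. Call real data *$q$-good* if $\mathcal A$ has at least $\delta_D(m)$ real transversal intersections with these varieties, at smooth points and counted separately for each variety. This is an open condition.

*Complete runs.* The variety of an array $A$ is given by $X_{ij}S_{ij}=A_{ij}$ at nonzero entries, $S_{ij}=0$ at balanced zeros, and $X_{ij}=0$ elsewhere. Multiply the right-hand sides by a parameter $\lambda$. At $\lambda=0$ we get $2^{r(A)}$ coordinate subspaces. Of these, $\binom{r(A)}{m-z(A)}$ impose exactly $m$ equations on $S$ and $N-m$ equations on $X$.

For generic real data, each such subspace meets $\mathcal A$ transversally in one real point, whose remaining coordinates are nonzero. These points persist for small $\lambda>0$. Dividing $S$ and $\widehat S$ by $\lambda$ gives good data for the last stage.

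*Undoing a step.* Suppose the data are $(q+1)$-good. Small real translations of $\mathcal A$ move each real transversal intersection over a Zariski dense subset of its variety. We may therefore assume that the current window minors are nonzero at all these points.

By Lemma 3 and the implicit function theorem, for small real $t\ne0$ they deform to real transversal intersections of $\mathcal A$ with the varieties $\tau_tY$, where $Y$ runs over the varieties of stage $q$. When $\varepsilon=0$ there is nothing to deform, since $\tau_tY=Y$. Points coming from $Y_0$ and $Y_1$ remain distinct, because these two sets are disjoint at $\nu=1$.

As $\tau_t$ preserves $X\bullet S$, the space $\tau_t^{-1}\mathcal A$ again comes from real data, and those data are $q$-good. By induction there are $0$-good data. The generic ones among them prove the first claim, by Theorem 6.

*Strict feasibility.* Let $m\le n$. The array $A=D$ has $r(A)=n$ and $z(A)=0$. Choose the initial data so that one of its intersections at $\lambda=0$ has $X_{ii}>0$ for $i>m$ and $S_{ii}>0$ for $i\le m$. For small $\lambda>0$, this point has all $X_{ii}>0$.

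The run of this array always chooses $C_0$. When a step is undone, the restored entry $\xi$ is close to $\xi_0$. If the window submatrices for $\prec'$ are positive definite, then $Q(\xi_0)>0$ by (2.11), so those for $\prec$ are positive definite too. At stage $0$ we obtain a center with $X\succ0$ and $S=\sigma_D(X)\succ0$, which we may take as $(\widehat X,\widehat S)$. Nearby generic data have the required properties.

The case $m\ge N-n$ follows on exchanging $X$ with $S$ and reversing the order of the indices. By (2.5), this operation only reverses the weights. □

## 4. Conclusion

Three things have been established for Cholesky weighted central paths.

1. For generic data, the number of branches and the degree are given by the sums (1.1). They are smallest for equal weights, and they reach $\binom Nm$ and $\binom{N-1}m$ for distinct weights.
2. For equal weights the sums run over symmetric alternating sign matrices. Restricting these matrices to a band gives the corresponding numbers for generic banded problems.
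3. For suitable real data, all complex centers at $\nu=1$ are real.

In the range $n<m<N-n$, we have not shown that the real instances in (3) can be strictly feasible. The diagonal array supplies the positive definite center in our argument, and it contributes nothing in that range. We do not know whether strictly feasible instances with only real centers always exist there.
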